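\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Okey}{\mathcal{O}_{\mathrm{key}}}
\newcommand{\Ogate}{\mathcal{O}_{\mathrm{gate}}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\title{Perfect Compression Is Not Enough:\\ Tight Memory--Query Tradeoffs for Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Enriched queries can reduce the cost of reliable learning to $O(\log(1/\eps))$ questions. Hopkins, Kane, Lovett, and Moshkovitz showed that constant memory suffices to reach this rate when the class has a \emph{lossless} compression scheme. Two weaker conditions, \emph{perfect} compression and finite inference dimension, give the same rate when memory is free. We show that neither can replace lossless compression, and determine what each one guarantees. With perfect compression of size $k$ and room for $M$ points, the worst-case query complexity lies between $(1/\eps)^{(k-5)^2/M-o(1)}$ and $(1/\eps)^{k^2/(M-k)+o(1)}$ for all fixed $M>k\ge 6$. With inference dimension $k$, the worst-case number of points a learner must store is $\Theta(k\log(1/\eps))$, however many queries it makes. The latter bound holds for an explicit class with comparison queries, and gives a negative answer to a question of Kane, Lovett, Moran, and Zhang. Both lower bounds allow the number of samples and of additional bits of memory to be arbitrary functions of $\eps$.
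\end{abstract}

\section{Introduction}\label{sec:intro}
An active learner spends two resources: the attention of the expert who answers its questions, and the space in which it keeps the examples it has asked about. The first is well understood. Kane, Lovett, Moran, and Zhang (KLMZ) \cite{KLMZ} showed that once the learner may ask \emph{enriched} queries, such as comparisons between examples, every class of finite \emph{inference dimension} can be learned with $O(\log(1/\eps))$ queries. Their learner is also reliable: it abstains on an $\eps$ fraction of the space and is correct everywhere else. Its predictions rest on all the examples it has queried, however, so its memory grows as $\eps$ shrinks. KLMZ asked whether this growth can be avoided.

Hopkins, Kane, Lovett, and Moshkovitz (HKLM) \cite{HKLM} formalized the question and introduced two forms of sample compression to attack it. A \emph{perfect} scheme keeps a few points whose queries determine the labels of the whole sample. A \emph{lossless} scheme must also preserve every label that the sample determined elsewhere in the domain. HKLM proved that perfect compression gives $O(\log(1/\eps))$ queries, and that lossless compression gives this together with constant memory. They left open whether finite inference dimension already suffices for both.

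There is good reason to expect that perfect compression, at least, should suffice. It guarantees that a constant number of points certify the labels of a $1-\eps$ fraction of the space, and also that this many labels can be discovered with logarithmically many queries. All that remains is to find the small certificate. We show that this last step can take polynomially many queries, and we determine the exponent asymptotically. We then show that under finite inference dimension a small certificate need not exist at all, even if it may be accompanied by any bounded amount of side information.

\subsection{Main Results}
We work in the Reliable and Probably Useful (RPU) model, and treat the failure probability $\delta$ as a constant. Our lower bounds apply to learners that are considerably stronger than the streaming learners of HKLM.

\begin{definition}[Informal Definition~\ref{def:learner}]
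An $M$-point learner may use unlimited memory while it runs. Its final classifier must be described by $M$ of its sample points and a string of bits whose length is bounded by some function of $\eps$ and $\delta$.
\end{definition}

Our first result is a tradeoff between memory and queries under perfect compression.

\begin{theorem}[Informal Theorems~\ref{thm:pcs-lower} and~\ref{thm:pcs-upper}]\label{thm:intro-pcs}
For every $k\ge 6$ there is a class with a perfect compression scheme of size $k$ such that, for every fixed $M$, any $M$-point RPU-learner makes
\[
q\ \ge\ (1/\eps)^{\frac{(k-5)^2}{M}-o(1)}
\]
queries. Conversely, for $M>k$, every class with such a scheme and single-valued oracles has a streaming RPU-learner that stores $M$ points and $O(1)$ bits and makes
\[
q\ \le\ (1/\eps)^{\frac{k^2}{M-k}+o(1)}
\]
queries.
\end{theorem}

The ratio of the two exponents tends to $1$ as $k$ and $M/k$ grow. Already for $k=6$, where each query involves at most three points, we obtain a class that can be learned with logarithmically many queries and can be learned in bounded memory, but on which every bounded memory learner needs $(1/\eps)^{\Omega(1)}$ queries. By the main theorem of HKLM, this class has no lossless compression scheme of any finite size.

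Our second result shows that under finite inference dimension alone, no number of queries makes up for bounded memory.

\begin{theorem}[Informal Proposition~\ref{prop:infdim} and Theorem~\ref{thm:inf-lower}]\label{thm:intro-inf}
For every $d\ge 1$ there is an explicit class of inference dimension at most $4d+1$ with respect to labels and comparisons on which every $M$-point RPU-learner has
\[
M\ \ge\ d\log_2\frac1\eps-\log_2\frac{1}{1-\delta}.
\]
This holds even if the learner knows the distribution and is allowed to be unreliable with probability $\delta$.
\end{theorem}

The boosting algorithm of KLMZ stores $O(k\log(1/\eps))$ points at inference dimension $k$, so it is optimal in both parameters. HKLM also ask how far apart inference dimension and lossless compression can be on a finite domain $X$. The same class exhibits a ratio of $\Omega(\log|X|)$ (Corollary~\ref{cor:finite}). The table summarizes the worst case under each condition.

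\begin{center}
\begin{tabular}{lll}
\toprule
Condition (of size $k$) & Points needed & Queries with $M\ge Ck$ points, $M$ fixed\\
\midrule
Lossless compression \cite{HKLM} & $O(k)$ & $O(\log(1/\eps))$\\
Perfect compression & $O(k)$ & $(1/\eps)^{\Theta(k^2/M)}$\\
Inference dimension & $\Theta(k\log(1/\eps))$ & no finite number suffices\\
\bottomrule
\end{tabular}
\end{center}

The lower bound of Theorem~\ref{thm:intro-pcs} has three ingredients. Draw an arc $x\to z$ when a query at $x$ fails to rule out that $z$ is positive. We first build a digraph on about $1/\eps$ vertices in which no $M$ vertices rule out all the others, although every set of up to $(1/\eps)^{\Omega(k/M)}$ vertices is ruled out by $k$ of its own members. Next, we compress the larger sets by hiding ``shortcut'' tuples, so sparsely that finding one is expensive, but densely enough that every large set contains one. Finally, we give the vertices long random names, which prevents side information from standing in for stored points.

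Section~\ref{sec:prelim} fixes the model and covers related work. Section~\ref{sec:pcs} proves the tradeoff for perfect compression, and Section~\ref{sec:inf} the bound for inference dimension. Section~\ref{sec:further} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
\subsection{Enriched Queries and Inference}
A class $(X,H)$ consists of a set $X$ and a family $H$ of functions $h:X\to\{0,1\}$. It comes with a finite set of oracles, which includes the label oracle. Each oracle takes the target $h$ and a tuple of points of some fixed length, repetitions allowed, and returns one of finitely many answers. HKLM also permit oracles with several valid answers. All oracles in this paper are single-valued. This makes our lower bounds stronger, and is an assumption in our upper bounds.

A finite set $S\subseteq X$ \emph{infers} $x$ under $h$ if every $h'\in H$ that agrees with $h$ on all queries about points of $S$ satisfies $h'(x)=h(x)$. A set infers its own members, and whatever its subsets infer.

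\begin{definition}[\cite{KLMZ,HKLM}]
The class $(X,H)$ has:
\begin{enumerate}
\item \emph{inference dimension} at most $k$ if, under every $h\in H$, every set $S$ of $k$ points has a member $x$ that is inferred by $S\setminus\{x\}$;
\item a \emph{perfect compression scheme} (PCS) of size $k$ if, under every $h\in H$, every finite $S$ has a subset of size at most $k$ that infers all of $S$;
\item a \emph{lossless compression scheme} (LCS) of size $k$ if, under every $h\in H$, every finite $S$ on which $h$ is constant has a subset of size at most $k$ that infers every point of $X$ inferred by $S$.
\end{enumerate}
\end{definition}

\subsection{Reliable Learning in Bounded Memory}
A learner draws independent samples from a distribution $D$ on $X$, makes queries about them, and outputs a classifier $X\to\{0,1,\bot\}$. Following Rivest and Sloan \cite{RS}, it is an \emph{$(\eps,\delta)$-RPU-learner} if two conditions hold for all $D$ and $h\in H$. It is \emph{reliable}: at every $x\in X$, the output always equals $h(x)$ or $\bot$. It is \emph{probably useful}: with probability at least $1-\delta$, the set labeled $\bot$ has mass at most $\eps$.

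The streaming learner of HKLM has a tape of points, a work tape of bits, and counters for samples and queries. It can query only the points on its tape. Its transitions may depend arbitrarily on the tapes and counters, and its output is determined by their final contents. It has \emph{bounded memory} if the lengths of both tapes are bounded independently of $\eps$ and $\delta$. Our algorithm works in this model. Our lower bounds hold in the following one.

\begin{definition}\label{def:learner}
An \emph{$M$-point learner} is specified by an integer $n$ and a finite set $\Sigma$, both of which may depend arbitrarily on the class and on $\eps,\delta$. It receives a random seed and $n$ samples, and adaptively queries the samples. It then selects a \emph{summary}, consisting of a sequence of at most $M$ of the samples and an element $\sigma\in\Sigma$. Its output is a function of the summary and the seed.
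\end{definition}

A streaming learner with room for $M$ points, and with finite bounds on its work tape, samples and queries, is an $M$-point learner: let $\sigma$ record everything except the stored points. If these bounds hold only in expectation, we cut the run off at a large multiple of them and abstain everywhere. This increases $\delta$ by as little as we like.

\subsection{Related Work}
\subsubsection{Inference and Compression}
The closest works are \cite{KLMZ} and \cite{HKLM}; the questions we answer appear in \cite[Section 1.4.3]{KLMZ} and \cite[Section 5.1]{HKLM}. We know of no earlier memory lower bound in their setting that grows with $1/\eps$ for a class of finite inference dimension. Enriched queries are essential for our separations. With labels alone, inference dimension reduces to the star number, which bounds the size of a subsample that preserves the entire version space \cite{HY}. Inference dimension has more recently been applied to abstention under adversarial injections \cite{EG}, with learners that keep their full history.

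Ordinary sample compression, whose output need not be reliable, is possible for every VC class \cite{MY}. Hanneke and Shaeiri \cite{HS} recently proved a quadratic separation between its stable and unrestricted forms. That result compares the sizes of two kinds of scheme, whereas Theorem~\ref{thm:intro-pcs} concerns the cost of finding a compression set that is known to exist.

\subsubsection{Memory Lower Bounds}
Time--space lower bounds for passive learning \cite{Raz,MM,GRT} charge the learner for bits, while here a stored point may contain arbitrarily many bits. The proof of Theorem~\ref{thm:inf-lower} shares with those works the use of a spectral bound, in our case the standard one for the Paley matrix (see \cite{CG}). Sabato and Hess \cite{SH} separate pool-based from stream-based active learning, where the restriction is on when a point may be queried.

\subsubsection{Domination in Digraphs}
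Erd\H{o}s \cite{Erdos63} showed that tournaments can have logarithmically large domination number, and Graham and Spencer \cite{GS} showed this for Paley tournaments. Corollary~\ref{cor:finite} is their argument applied to our class. Tournaments have also been used to separate notions of teaching \cite{Simon}. Section~\ref{sec:pcs} starts from the digraphs of Anbalagan, Huang, Lovett, Norin, Vetta, and Wu \cite{AHLNVW}, which come from a theorem of Haight \cite{Haight} and were applied to domination in $3$-tournaments by Kor\'andi and Sudakov \cite{KS}. We thin them at random, in the manner of Erd\H{o}s's construction of locally sparse graphs \cite{Erdos59}.

\section{Perfect Sample Compression}\label{sec:pcs}
Most of this section is devoted to the following lower bound. The matching algorithm appears in Section~\ref{sec:upper}.

\begin{theorem}\label{thm:pcs-lower}
For every $k\ge6$ there is a countable class with a PCS of size $k$, whose oracles take at most $k-3$ points and have at most three answers, with the following property. For every $M\ge1$, $\delta\in(0,1)$ and $\eta>0$ there is $\eps_0>0$ such that for $\eps<\eps_0$, every $M$-point $(\eps,\delta)$-RPU-learner has worst-case query complexity at least
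\[
(1/\eps)^{\frac{(k-5)^2}{M}-\eta}.
\]
\end{theorem}

\subsection{Digraphs That Compress Only Locally}
Our digraphs have no parallel arcs. For a vertex set $T$, let $\Out(T)=\{z: x\to z\text{ for all }x\in T\}$ be its set of common out-neighbors, so that $\Out(\varnothing)$ contains every vertex. Call a finite vertex set $S$ \emph{$t$-covered} if some $T\subseteq S$ with $|T|\le t$ has $\Out(T)\cap S=\varnothing$. We want a digraph that is not $M$-covered, but in which all sets up to a polynomial size are $t$-covered. We use the following result, stated with its arcs reversed.

\begin{theorem}[{\cite[Theorem 4.4]{AHLNVW}}]\label{thm:haight}
For all positive integers $g$ and $M$ there is a finite digraph with no directed cycle of length at most $g$ in which every set of at most $M$ vertices has a common out-neighbor.
\end{theorem}

In such a digraph, sets of at most $g$ vertices are acyclic and hence $1$-covered. The next lemma shows that large girth also handles sets of any size, provided they are sparse.

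\begin{lemma}\label{lem:cycle}
Let $K\ge 1$ be an integer. Suppose that in a nonempty finite loopless digraph, every vertex set $A$ spans at most $K|A|$ arcs, and every two (not necessarily distinct) vertices have a common out-neighbor. Then there is a directed cycle of length at most $8K^2$.
\end{lemma}
\begin{proof}
Let $a$ be the number of vertices. Every induced subgraph has a vertex of total degree at most $2K$, so we may order the vertices so that each has at most $2K$ neighbors after it. Call a vertex a \emph{hub} if its in-degree is at least $a/(4K)$. Since there are at most $Ka$ arcs, there are at most $4K^2$ hubs. Call a vertex \emph{bad} if none of its out-neighbors is a hub.

We count triples $(x,z,x')$ such that $x\to z$, $x'\to z$, and $z$ precedes $x$. Each arc $x'\to z$ extends to at most $2K$ triples, so there are at most $2K^2a$ in all. Now let $x$ be bad. Every vertex $x'$ shares an out-neighbor with $x$. The out-neighbors that come after $x$ account for at most $2K\cdot a/(4K)=a/2$ choices of $x'$. Thus $x$ is the first entry of at least $a/2$ triples, and there are at most $4K^2$ bad vertices.

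Choose an out-neighbor $f(x)$ for each $x$, taking a hub whenever $x$ is not bad. Iterating $f$ leads to a directed cycle. On this cycle $f$ is injective and sends every vertex that is not bad to a hub. Its length is therefore at most $4K^2+4K^2$.
\end{proof}

\begin{proposition}\label{prop:digraph}
Fix $M\ge1$, $t\ge2$ and $0<\theta<1/M$. There are an integer $b$ and a constant $c>0$ such that, for every sufficiently large multiple $\nu$ of $b$, some loopless digraph $\Gamma$ on $[\nu]$ has the following properties:
\begin{enumerate}
\item Every set of at most $M$ vertices has a common out-neighbor.
\item Every set of at most $c\,\nu^{\theta(t-1)}$ vertices is $t$-covered.
\end{enumerate}
\end{proposition}
\begin{proof}
Choose $\theta<\theta'<1/M$ and put $K=\lceil 2/(\theta'-\theta)\rceil\ge3$. Let $\Gamma_0$ be given by Theorem~\ref{thm:haight} with $g=8K^2$, and let $b$ be its number of vertices. Replace each vertex of $\Gamma_0$ by $\nu/b$ copies, and each arc $u\to w$ by all arcs from copies of $u$ to copies of $w$. Form $\Gamma$ by keeping each arc independently with probability $p=\nu^{-\theta'}$. A directed cycle of $\Gamma$ projects to a closed walk of the same length in $\Gamma_0$, so $\Gamma$ has no directed cycle of length at most $8K^2$.

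Before thinning, every set of at most $M$ vertices has at least $\nu/b$ common out-neighbors. Each remains one with probability at least $p^M$, independently of the others. The first property thus fails with probability at most $(\nu+1)^M\exp(-\nu^{1-\theta'M}/b)=o(1)$.

Let $s=\lfloor\nu^\theta\rfloor$. The probability that some set of $a\le s$ vertices spans more than $Ka$ arcs is at most
\[
\sum_{a=1}^{s}\nu^a\binom{a^2}{Ka}p^{Ka}
\le\sum_{a=1}^s\Big(\nu\Big(\frac{\mathrm{e}\,ap}{K}\Big)^K\Big)^a
\le\sum_{a=1}^s\big(\nu^{1-K(\theta'-\theta)}\big)^a
\le\sum_{a\ge1}\nu^{-a}=o(1).
\]
Fix an outcome in which neither failure occurs. Every set of at most $s$ vertices is then $2$-covered, since otherwise Lemma~\ref{lem:cycle} would find a cycle of length at most $8K^2$ inside it.

We now show by induction on $j\ge0$ that every set $S$ with $|S|\le s((s-1)/K)^j$ is $(j+2)$-covered. We may assume $|S|>s$, and so $j\ge1$. A random $s$-subset of $S$ spans at most $Ks$ arcs, and contains any given arc of $S$ with probability $\frac{s(s-1)}{|S|(|S|-1)}$. Hence $S$ spans at most $K|S|^2/(s-1)$ arcs, and for some $x\in S$ the set $S'=\Out(\{x\})\cap S$ has size at most $K|S|/(s-1)$. By induction, some $T'\subseteq S'$ of size at most $j+1$ has $\Out(T')\cap S'=\varnothing$. Then $\Out(T'\cup\{x\})\cap S=\varnothing$. Taking $j=t-2$ gives the second property.
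\end{proof}

\subsection{A Class with Hidden Shortcuts}
Set $t=k-4\ge2$. Let $P$ be the set of pairs $x=(F_x,v_x)$, where $F_x\subset\mathbb{N}$ is finite and $v_x\in\mathbb{N}$. We call $v_x$ the \emph{name} of $x$, and make $P$ a digraph by setting
\[
x\to z\quad\Longleftrightarrow\quad v_z\in F_x .
\]
A \emph{key} is a pair $e=(B,G)$, where $B\subset P$ is finite and $G$ is a family of $t$-element subsets of $B$, called \emph{shortcuts}, such that
\begin{equation}\label{eq:key}
\text{every subset of $B$ contains a shortcut or is $t$-covered.}
\end{equation}
Let $E$ be the set of keys. Fix linear orders on the countable sets $P$ and $E$, and let $\infty$ be a symbol larger than all of $P$. Our domain is $X=P\sqcup E$. For $e\in E$ and $y\in P\cup\{\infty\}$, the hypothesis $h_{e,y}$ is positive at $e$, positive at $y$ if $y\ne\infty$, and negative elsewhere. Keys are included in the domain only so that the oracles are functions of the classifier.

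Say that a tuple $(x_1,\ldots,x_t)\in P^t$ is \emph{open} under $h_{e,y}$, where $e=(B,G)$, if at least one of the following holds:
\begin{enumerate}
\item[(i)] some $x_i$ lies outside $B$;
\item[(ii)] $\{x_1,\ldots,x_t\}$ is a shortcut;
\item[(iii)] $y\neq\infty$ and $y\notin\Out(\{x_1,\ldots,x_t\})$.
\end{enumerate}
There are two oracles besides labels. The oracle $\Okey(h_{e,y},x)$ returns $1$ if $x\in E$ and $x\le e$, and $0$ otherwise. The oracle $\Ogate$ compares a point with $y$, but only when shown an open tuple:
\[
\Ogate(h_{e,y},x_1,\ldots,x_t,u)=
\begin{cases}
\mathbf{1}[u\le y] & \text{if all arguments lie in $P$ and $(x_1,\ldots,x_t)$ is open,}\\
* & \text{otherwise.}
\end{cases}
\]
The class depends on $k$ but not on $M$ or $\eps$.

\begin{proposition}\label{prop:pcs}
This class has a PCS of size $t+4=k$.
\end{proposition}
\begin{proof}
Fix $h_{e,y}$ with $e=(B,G)$, and a finite $S\subset X$. From $S\cap E$, keep the largest element $a\le e$ and the smallest element $a'>e$, when they exist. By $\Okey$, any consistent hypothesis has its key in the interval $[a,a')$, where a missing endpoint imposes no constraint. Thus every point of $S\cap E$ other than $a$ is inferred to be negative, and $a$ is itself kept. It remains to infer $S_P=S\cap P$, which we may assume is nonempty, from $t+2$ of its points.

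Suppose some tuple from $S_P$ is open. Keep its entries, together with the largest element of $S_P$ that is at most $y$ and the smallest that exceeds $y$, when they exist. The oracle $\Ogate$ compares these two points with $y$, and the same interval argument infers all of $S_P$.

Suppose no tuple from $S_P$ is open. By (i) and (ii), $S_P$ is a subset of $B$ that contains no shortcut. By \eqref{eq:key}, there is a nonempty $T\subseteq S_P$ with $|T|\le t$ and $\Out(T)\cap S_P=\varnothing$. Keep $T$. Listing it as a $t$-tuple, with repetitions if needed, and taking any $u\in T$ gives a query whose answer is $*$. By (iii), every consistent $h_{e',y'}$ has $y'=\infty$ or $y'\in\Out(T)$. In either case it is negative on all of $S_P$.
\end{proof}

\subsection{The Lower Bound}
We will place a copy $B$ of $\Gamma$ inside $P$. A learner that finds no shortcut can still verify that all of $B$ is negative, but it cannot rule out any point of $\Out(B)$. The next lemma says that if the copy is random, then no summary can tell these two sets apart.

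Let $\Gamma$ be a loopless digraph on $[\nu]$, and let $N\ge\nu^2$. Choose $x_i=(F_i,v_i)$ for $i\in[\nu]$, with all the $F_i\subseteq[N]$ and $v_i\in[N]$ independent and uniform. Let $\mathcal{C}$ be the event that the names are distinct and that, for all $i,j\in[\nu]$, we have $v_j\in F_i$ exactly when $i\to j$ in $\Gamma$. Then $\Pr[\mathcal{C}]\ge 2^{-\nu^2-1}$. A \emph{random copy} of $\Gamma$ is the set $B=\{x_1,\ldots,x_\nu\}$ drawn conditionally on $\mathcal{C}$.

\begin{lemma}\label{lem:names}
Suppose every set of at most $M$ vertices of $\Gamma$ has a common out-neighbor. Fix a finite set $\Sigma$ and any map from summaries to classifiers, and let $B$ be a random copy of $\Gamma$. The probability that some summary with at most $M$ points, all from $B$, yields a classifier that outputs $0$ on all of $B$ and on no point of $\Out(B)$ is at most
\[
\frac{|\Sigma|\,(\nu+1)^{M+1}\,2^{\nu^2+\nu+1}}{N}.
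\]
\end{lemma}
\begin{proof}
We first work without conditioning on $\mathcal{C}$. For a sequence $I$ of at most $M$ indices and $\sigma\in\Sigma$, consider the classifier with summary $((x_i)_{i\in I},\sigma)$. Let $A_{I,\sigma}$ be the set of $v\in[N]$ such that $v\in F_i$ for all $i\in I$, and this classifier outputs $0$ on some point named $v$. Call $(I,\sigma)$ \emph{lucky} if
\[
v_z\in A_{I,\sigma}\ \text{ for some }z\notin I,
\qquad\text{and}\qquad
A_{I,\sigma}\cap\bigcap_{i\notin I}F_i=\varnothing .
\]
Condition on $(x_i)_{i\in I}$. This fixes $A_{I,\sigma}$; let $a$ be its size. The first event depends only on the remaining names, and has probability at most $\nu a/N$. The second depends only on the remaining sets, and has probability at most $(1-2^{-\nu})^a$. They are independent, so $(I,\sigma)$ is lucky with probability at most
\[
\frac{\nu a}{N}\exp(-a2^{-\nu})\le\frac{\nu2^\nu}{N}.
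\]
There are at most $(\nu+1)^M|\Sigma|$ pairs. Summing over them and dividing by $\Pr[\mathcal{C}]$ shows that, for a random copy, a lucky pair exists with at most the stated probability.

Now suppose that $\mathcal{C}$ holds, and that the classifier of $(I,\sigma)$ outputs $0$ on all of $B$ and nowhere on $\Out(B)$. Let $z$ be a common out-neighbor of $I$ in $\Gamma$. Then $z\notin I$, because $\Gamma$ has no loops, and $v_z\in A_{I,\sigma}$. Moreover, if some $v\in A_{I,\sigma}$ belonged to $F_i$ for all $i\notin I$, it would belong to every $F_i$. The classifier would then output $0$ on a point named $v$, and any such point lies in $\Out(B)$. So $(I,\sigma)$ is lucky.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pcs-lower}]
By Proposition~\ref{prop:pcs}, only the query bound remains. Fix $0<\theta<1/M$ with $\theta(t-1)^2>(t-1)^2/M-\eta$. Take $b$ and $c$ from Proposition~\ref{prop:digraph}, let $\nu$ be the largest multiple of $b$ strictly below $1/\eps$, and let $\Gamma$ be the resulting digraph. Put
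\[
m=\lfloor c\,\nu^{\theta(t-1)}\rfloor,\qquad \gamma=\frac{m\ln(2\nu)}{\binom{m}{t}} .
\]
For small $\eps$ we have $m\ge t$ and $\gamma<1$. Consider an $M$-point $(\eps,\delta)$-RPU-learner that makes at most $q$ queries.

\medskip\noindent\emph{The instance.}
Let $B$ be a random copy of $\Gamma$, and let $D$ be uniform on $B$. Put each $t$-subset of $B$ into $G$ independently with probability $\gamma$. The probability that some $m$-subset of $B$ contains no member of $G$ is at most
\[
\nu^m\exp\Big(-\gamma\binom mt\Big)=2^{-m}\le\frac12.
\]
All subsets of size at most $m$ are $t$-covered, so $e=(B,G)$ is a key with probability at least $1/2$. When it is, we run the learner on $D$ with target $h_{e,\infty}$. Each point of $B$ has mass $1/\nu>\eps$, so a useful output cannot abstain on any of them. Let $\mathcal{S}$ be the event that $e$ is a key and the output is $0$ on all of $B$. Then
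\[
\Pr[\mathcal{S}]\ge\frac{1-\delta}{2}.
\]

\noindent\emph{Shortcuts are hard to find.}
Consider the \emph{null run}, which uses the same seed and samples, answers $0$ to all label and $\Okey$ queries, answers $*$ to all $\Ogate$ queries, and is stopped if it attempts more than $q$ queries. It does not depend on $G$. Let $\mathcal{T}$ be the event that, in some $\Ogate$ query of the null run, the first $t$ arguments form a member of $G$. Then $\Pr[\mathcal{T}]\le q\gamma$.

\medskip\noindent\emph{Without a shortcut the learner fails.}
Suppose $\mathcal{S}$ holds and $\mathcal{T}$ does not. Let $y\in\Out(B)\cup\{\infty\}$, and note that $y\notin B$ since $\Gamma$ has no loops. Under $h_{e,y}$, all points of $B$ are negative, $\Okey$ returns $0$ on them, and no tuple queried in the null run satisfies (i), (ii) or (iii). Hence the null run is the true run for every one of these targets. By reliability, its output is not $0$ at any $y\in\Out(B)$. Yet it is $0$ on all of $B$. Applying Lemma~\ref{lem:names} for each seed, we obtain
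\[
\frac{1-\delta}{2}\le q\gamma+\frac{|\Sigma|\,(\nu+1)^{M+1}\,2^{\nu^2+\nu+1}}{N}.
\]
Nothing here but the denominator depends on $N$. Letting $N\to\infty$ gives
\[
q\ge\frac{1-\delta}{2\gamma}=\Omega\Big(\frac{m^{t-1}}{\ln\nu}\Big)=\Omega\Big(\frac{(1/\eps)^{\theta(t-1)^2}}{\ln(1/\eps)}\Big),
\]
with constants that do not depend on the learner. Since $t-1=k-5$, the theorem follows from the choice of $\theta$.
\end{proof}

The proof uses reliability at a point $y$ outside the support of $D$, as the RPU model permits. Requiring reliability only on the support would change nothing, since the same sample has positive probability under the uniform distribution on $B\cup\{y\}$.

\subsection{A Matching Algorithm}\label{sec:upper}
We now show that the exponent $k^2/M$ is essentially attained by guessing compression sets at random and testing them on unlabeled data. The first step is the counting argument of Floyd and Warmuth \cite{FW}, which HKLM also use in their Theorem 3.3.

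\begin{lemma}\label{lem:guess}
Suppose $(X,H)$ has a PCS of size $k$, and let $m\ge k$ and $\beta\in(0,1)$ satisfy $m^k(1-\beta)^{m-k}\le1/2$. For every target and every distribution $D'$, with probability at least $1/(2m^k)$, a sample of $k$ points from $D'$ leaves a set of $D'$-mass at most $\beta$ uninferred.
\end{lemma}
\begin{proof}
Draw $m$ points, and call a set of $k$ indices \emph{good} if its points leave mass at most $\beta$ uninferred. The probability that a given set of $k$ indices is not good, and still infers the other $m-k$ points, is at most $(1-\beta)^{m-k}$. By the PCS, some set of $k$ indices infers all $m$ points. So a good set exists with probability at least $1/2$. There are at most $m^k$ sets, and they are equally likely to be good.
\end{proof}

\begin{theorem}\label{thm:pcs-upper}
Let $(X,H)$ have a PCS of size $k$. Fix $M>k$ and $\delta\in(0,1)$, and let $r=\lfloor(M-1)/k\rfloor$. For all sufficiently small $\eps$ there is a streaming $(\eps,\delta)$-RPU-learner that stores at most $M$ points and $O(1)$ bits, makes $\tilde O(\eps^{-k/r})$ queries, and draws $\tilde O(\eps^{-1-k/r})$ samples. Here $k/r\le k^2/(M-k)$, and the hidden constants and powers of $\log(1/\eps)$ may depend on $k$, $M$ and the oracles.
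\end{theorem}
\begin{proof}
Set
\[
\alpha=\eps^{1/r},\qquad L=\lceil\ln^2(1/\eps)\rceil,\qquad \beta=\frac{\alpha}{4L},\qquad m=\lceil L/\beta\rceil+k,\qquad R=8Lm^k .
\]
Since $m$ is at most polynomial in $1/\eps$, we have $m^k(1-\beta)^{m-k}\le m^k\mathrm{e}^{-L}\le1/2$ for small $\eps$.

The learner runs in $r$ stages, and accepts at most one set of at most $k$ points in each. Let $U$ be the set of points inferred by none of the sets accepted so far. In stage $j$, put $\lambda_j=\alpha^j/(4L)$ and repeat the following trial up to $R$ times, until a set is accepted.
\begin{enumerate}
\item Read $k$ blocks of $\lceil L/\lambda_j\rceil$ samples. Form $T$ by keeping the first point of $U$ in each block, if there is one.
\item Make all queries on $T$.
\item Read $\lceil L/\alpha^j\rceil$ further samples. Accept $T$ if it infers all of those that lie in $U$. Otherwise discard $T$.
\end{enumerate}
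The output labels the points inferred by an accepted set and abstains elsewhere, so it is reliable.

Suppose $D(U)\le\alpha^{j-1}$ at the start of stage $j$, and call the mass of the part of $U$ not inferred by $T$ the \emph{residue} of a trial. If $D(U)\le\lambda_j$, the residue is always at most $\lambda_j$. Otherwise, all $k$ blocks meet $U$ with probability at least $1-k\mathrm{e}^{-L}\ge1/2$. In that case the points kept are independent draws from $D$ conditioned on $U$, so by Lemma~\ref{lem:guess} the residue is at most $\beta\alpha^{j-1}=\lambda_j$ with probability at least $1/(2m^k)$. A trial with residue at most $\lambda_j$ passes step 3 with probability at least $1-\lambda_j\lceil L/\alpha^j\rceil\ge1/2$. Each trial is therefore accepted with probability at least $1/(8m^k)$, and all $R$ are rejected with probability at most $\mathrm{e}^{-L}$.

On the other hand, a trial with residue above $\alpha^j$ passes step 3 with probability at most $\mathrm{e}^{-L}$. So the stage ends with $D(U)\le\alpha^j$ except with probability $(R+1)\mathrm{e}^{-L}$. After $r$ stages we have $D(U)\le\eps$ except with probability $r(R+1)\mathrm{e}^{-L}$, which is below $\delta$ for small $\eps$.

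The learner holds at most $rk+1\le M$ points, including the one it is reading. We let it read and ignore the samples of unused trials, so that the sample counter determines its place in the schedule. The work tape then holds only the answers on $r$ sets of $k$ points and a few flags. There are at most $rR=\tilde O(\alpha^{-k})$ trials, each using $O(1)$ queries and $\tilde O(1/\eps)$ samples. Finally, $r\ge(M-k)/k$.
\end{proof}

\section{Inference Dimension}\label{sec:inf}
By Theorem~\ref{thm:pcs-upper}, perfect compression always allows bounded memory at a polynomial price. We now show that inference dimension does not allow it at any price, even for the comparison queries studied by KLMZ.

\subsection{Comparisons on a Tournament}
Let $Z$ be the disjoint union of the fields $\F_p$ over all primes $p\equiv3\pmod4$. If $u,w$ lie in the same field, let $\tau(u,w)$ be the Legendre symbol of $u-w$. Otherwise, let $\tau(u,w)$ be $1$ if $u$ lies in the larger field and $-1$ if it lies in the smaller. Then $\tau$ is antisymmetric and vanishes only on the diagonal, so it defines a tournament on $Z$.

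Let $X_d=[d]\times Z$, and call each $\{j\}\times Z$ a \emph{block}. For $y\in Z^d$ define
\[
f_y(j,u)=\begin{cases}1&\text{if }u=y_j,\\ \tau(u,y_j)-2&\text{otherwise,}\end{cases}
\qquad\qquad h_y=\mathbf{1}[f_y\ge0].
\]
Thus $h_y$ has exactly one positive point in each block. Let $H_d=\{h_y:y\in Z^d\}$. Besides labels, the learner may ask whether $f_y(x)\ge f_y(x')$.

\begin{proposition}\label{prop:infdim}
The inference dimension of $(X_d,H_d)$ is at most $4d+1$.
\end{proposition}
\begin{proof}
Among $4d+1$ points, five lie in one block $j$. If one of them is positive, it infers the other four. Otherwise $f_y$ takes only the values $-1$ and $-3$ on them, so three have the same value. Every tournament on three vertices has a directed path through all of them. We may therefore call these points $(j,u),(j,w),(j,u')$ in such a way that $\tau(u,w)=-\tau(u',w)$. Two comparisons reveal that $(j,u)$ and $(j,u')$ are tied. They are not tied under any $y'$ with $y'_j=w$, so they infer that $(j,w)$ is negative.
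\end{proof}

\subsection{The Lower Bound}
To abstain on only an $\eps$ fraction of the space, the learner must retain about $d\log_2(1/\eps)$ bits of information about the positive points. We show that each stored point retains at most one bit, and that answers about discarded points retain almost nothing.

\begin{theorem}\label{thm:inf-lower}
Fix $d,M,n$, a finite set $\Sigma$, and $\eps,\delta\in(0,1)$. Suppose that for infinitely many primes $p\equiv 3\pmod 4$, some $M$-point learner with parameters $n$ and $\Sigma$ has the following guarantee under the uniform distribution on $[d]\times\F_p$: for every target $h_y$ with $y\in\F_p^d$, with probability at least $1-\delta$ its output makes no error on $[d]\times\F_p$ and abstains on mass at most $\eps$. Then
\[
M\ge d\log_2\frac1\eps-\log_2\frac1{1-\delta}.
\]
In particular, this bound holds for every $M$-point $(\eps,\delta)$-RPU-learner for $(X_d,H_d)$.
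\end{theorem}
\begin{proof}
Fix $p$ and the seed. Draw $y$ uniformly from $\F_p^d$, independently of the sample $x=(x_1,\ldots,x_n)$. Write $x_i=(j_i,u_i)$, and put $\chi_i(y)=\tau(u_i,y_{j_i})$ and $\chi_J=\prod_{i\in J}\chi_i$ for $J\subseteq[n]$.

For a sequence $I$ of at most $M$ indices and $\sigma\in\Sigma$, let $g_{I,\sigma}(y)$ be $1$ if the classifier with summary $((x_i)_{i\in I},\sigma)$ meets both requirements for the target $h_y$, and $0$ otherwise. This function depends on the sample only through $(x_i)_{i\in I}$. We claim that
\begin{equation}\label{eq:density}
\E_y\, g_{I,\sigma}(y)\le(\eps+1/p)^d .
\end{equation}
Indeed, if $g_{I,\sigma}$ is not identically zero, the classifier outputs $1$ on at most $d$ points of $[d]\times\F_p$ and abstains on mass at most $\eps$. Let $\alpha_j$ be the fraction of $\{j\}\times\F_p$ on which it does not output $0$. The average of the $\alpha_j$ is then at most $\eps+1/p$. Success requires that no $(j,y_j)$ be labeled $0$, which has probability $\prod_j\alpha_j$. The AM--GM inequality gives \eqref{eq:density}.

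Next we claim that, whenever $J$ contains an index $i\notin I$,
\begin{equation}\label{eq:mixing}
\E_x\big|\E_y\, g_{I,\sigma}(y)\chi_J(y)\big|\le p^{-1/2}.
\end{equation}
Condition on the whole sample except $u_i$. The function $\phi(w)=\E_y[\,g_{I,\sigma}\,\chi_{J\setminus\{i\}}\mid y_{j_i}=w\,]$ is then fixed and bounded by $1$ in absolute value, and the inner expectation in \eqref{eq:mixing} equals $\E_w\,\tau(u_i,w)\phi(w)$. Over $\F_p$, the sum $\sum_u\tau(u,w)\tau(u,w')$ is $p-1$ if $w=w'$ and $-1$ otherwise. Hence
\[
\E_u\big(\E_w\,\tau(u,w)\phi(w)\big)^2=\frac{p\sum_w\phi(w)^2-\big(\sum_w\phi(w)\big)^2}{p^3}\le\frac1p,
\]
and \eqref{eq:mixing} follows by Cauchy--Schwarz. Define
\[
\Delta(x)=\sum_{I,\sigma}\ \sum_{J\not\subseteq I}\big|\E_y\,g_{I,\sigma}\chi_J\big|,
\qquad\text{so that}\qquad
\E_x\Delta(x)\le\frac{(n+1)^M|\Sigma|\,2^n}{\sqrt p}.
\]

The sample contains a positive point with probability at most $n/p$. When it does not, the vector $a=(\chi_i(y))_{i\in[n]}\in\{\pm1\}^n$ determines the answer to every query. The learner's choice of $(I,\sigma)$ is then a function of $(x,a)$, which we extend arbitrarily to vectors $a$ that cannot occur. For all $y$,
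\[
\mathbf{1}[\chi_i(y)=a_i\text{ for all }i]\le\prod_{i=1}^n\frac{1+a_i\chi_i(y)}2=2^{-n}\sum_{J\subseteq[n]}\chi_J(y)\prod_{i\in J}a_i .
\]
Fix $x$ and $a$, multiply by the corresponding $g_{I,\sigma}(y)$, and average over $y$. There are at most $2^M$ sets $J\subseteq I$, and each of their terms is bounded by \eqref{eq:density}. The remaining terms sum to at most $\Delta(x)$. So the probability over $y$ that the learner sees $a$ and succeeds is at most
\[
2^{-n}\big(2^M(\eps+1/p)^d+\Delta(x)\big).
\]
Summing over $a$, and averaging over $x$ and the seed, gives
\[
1-\delta\le2^M(\eps+1/p)^d+\frac{(n+1)^M|\Sigma|\,2^n}{\sqrt p}+\frac np .
\]
Letting $p\to\infty$ yields $1-\delta\le2^M\eps^d$.
\end{proof}

The boosting algorithm of KLMZ matches this bound, as we briefly recall. At inference dimension $k$, at most $k-1$ of any $2k+1$ draws fail to be inferred by the others. By symmetry, $2k$ draws from the uninferred region therefore at least halve its expected mass. After $\rho=\lceil\log_2(2/(\eps\delta))\rceil$ such rounds, the mass exceeds $\eps$ with probability at most $\delta/2$. We may stop early if some draw is not found within $\lceil\eps^{-1}\ln(4k\rho/\delta)\rceil$ samples, which adds at most $\delta/2$ to the failure probability. This learner stores $2k\rho+1$ points. For $k\ge5$, constant $\delta$ and small $\eps$, the worst-case number of points is thus $\Theta(k\log(1/\eps))$.

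Finally, we turn to finite domains.

\begin{corollary}\label{cor:finite}
Let $p\equiv3\pmod4$ be a sufficiently large prime, and let $d\le p$. The class $\{h_y:y\in\F_p^d\}$ on $X=[d]\times\F_p$ has inference dimension at most $4d+1$, but every PCS or LCS for it has size at least $\frac d6\log_2|X|$.
\end{corollary}
\begin{proof}
The proof of Proposition~\ref{prop:infdim} applies unchanged. For the second claim we follow \cite{GS}. Fix $y$ and let $S$ be the set of negative points. Either kind of scheme gives a set $T\subseteq S$ that infers all of $S$. Suppose $T$ has only $r\le\frac13\log_2p$ points $(j,u_1),\ldots,(j,u_r)$ in some block $j$. Weil's bound for the quadratic character states that $|\sum_{w\in\F_p}\prod_{i\in J}\tau(u_i,w)|\le(|J|-1)\sqrt p$ for every nonempty $J\subseteq[r]$. Expanding $2^{-r}\prod_i(1+\tau(u_i,y_j)\tau(u_i,w))$ and summing over $w\notin\{u_1,\ldots,u_r\}$, we find at least
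\[
p2^{-r}-r\sqrt p-r\ge2
\]
elements $w$ with $\tau(u_i,w)=\tau(u_i,y_j)$ for all $i$. Choose one with $w\ne y_j$. Replacing $y_j$ by $w$ preserves all answers on $T$ and changes the label of $(j,w)\in S$, a contradiction. Hence $|T|\ge\frac d3\log_2p\ge\frac d6\log_2|X|$.
\end{proof}

\section{Further Directions}\label{sec:further}
We close with the limits of these results.

\subsection{Growing Memory and Natural Queries}
Theorem~\ref{thm:pcs-lower} fixes $M$ before letting $\eps$ tend to zero, and its threshold $\eps_0$ depends on the size of the digraph in Theorem~\ref{thm:haight}. It shows that $O(\log(1/\eps))$ queries can require unbounded memory under perfect compression, but does not determine the rate of growth. Its oracles are also designed for the purpose, and their input size grows with $k$. We do not know whether perfect compression suffices for query-optimal learning in bounded memory when the only queries are labels and comparisons. Nor do our results address whether lossless compression is necessary.

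\subsection{Learning with Errors}
Both lower bounds rely on the learner having to avoid errors at points of very small mass, so neither applies to PAC learning. It would be interesting to know whether every class of finite inference dimension has a bounded memory PAC-learner that makes polylogarithmically many queries.

\end{document}
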